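# Estimating Large Spot Volatility Matrices Faster than $n^{-1/8}$ when Volatility Has Few Latent Drivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n$ noisy prices of one asset, the minimax rate for a volatility path of Brownian regularity is $n^{-1/8}$. We show that a large cross-section can remove this barrier for the entire $p\times p$ spot volatility matrix. We assume continuous prices with bounded coefficients, non-random asynchronous trading times, and noise that is conditionally independent across assets and ticks. Rates are stated up to powers of $\log(np)$. For $p\ge n$, we construct an estimator whose time-integrated, entry-averaged squared error is at most $n^{-1/2}+\sum_l\min(\mu_l,n^{-1/2})$, where the $\mu_l$ are the Karhunen–Loève eigenvalues of the realised matrix path. This bound is minimax for every decreasing eigenvalue profile below $l^{-2}$. For any $p\ge2$, if the path stays within $h^\alpha$ of an affine space of fixed dimension on windows of length $h$, the minimax rate is $n^{-\alpha/(4\alpha+2)}+(np)^{-1/8}$, which can be as fast as the parametric rate $n^{-1/4}$. Neither the drivers of volatility, nor their number, nor $\alpha$ need be known. Under two further conditions, the same rate holds entrywise and uniformly in time. In a low-rank plus sparse model it then yields spectral norm bounds for the idiosyncratic and precision matrices.

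## 1 Introduction

Microstructure noise makes spot volatility hard to measure. From $n$ noisy prices, a constant volatility can be estimated at rate $n^{-1/4}$ (Gloter and Jacod, 2001). For a volatility path with Hölder exponent $1/2$, the optimal rate is only $n^{-1/8}$ (Munk and Schmidt-Hieber, 2010; Hoffmann, Munk and Schmidt-Hieber, 2012). Bibinger, Hautsch, Malec and Reiß (2019) develop the corresponding theory for a fixed number of asynchronously traded assets.

For a large number $p$ of assets, the usual model has a low-rank plus sparse spot volatility matrix,
$$\Sigma(t)=\Lambda(t)\Lambda(t)^\top+\Sigma_U(t).\tag{1.1}$$
Kong (2018) estimates it from noise-free data by a local version of the POET method of Fan, Liao and Mincheva (2013). Chen, Mykland and Zhang (2020) and Li, Linton and Zhang (2024) allow noise and asynchronous trading. The latter paper is our starting point. It gives bounds that are uniform in time, with a rate approaching $n^{-1/12}$ when the noise does not vanish. In these methods the cross-section separates the two terms of (1.1), but the entries are smoothed over time with a prescribed kernel, as for a single asset.

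Yet volatilities move together (Herskovic, Kelly, Lustig and Van Nieuwerburgh, 2016). In the simulation design of Li, Linton and Zhang (2024), the loadings are driven by the factor Brownian motions, a feature their theory does not use. This suggests that the cross-section could reveal how the matrix moves in time, leaving only a few coefficients to be estimated for each entry.

There are three difficulties. First, the drivers of volatility are latent. Second, local realised covariances share the sampling error of the price factors, which does not average out across entries. Third, reducing this common error requires blocks so short that noise overwhelms each individual entry.

We resolve these difficulties with two block lengths. Long blocks supply a space of matrices that nearly contains the path. Short blocks locate the path within that space. We obtain the following results, all up to logarithmic factors.

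1. An oracle inequality bounds the average squared error by the spectrum of the realised path, with no structural assumption (Theorem 3.1).
2. If the path is locally low-dimensional with accuracy $h^\alpha$, the error is
$$r_{n,p}=n^{-\alpha/(4\alpha+2)}+(np)^{-1/8}.\tag{1.2}$$
If the drivers affect the matrix pervasively, this rate holds in the max norm. If they also vary evenly over time, it holds uniformly in time (Theorem 3.2). Bounds for $\Sigma_U$ and $\Sigma^{-1}$ follow under (1.1) (Corollary 3.1).
3. The rate (1.2) is minimax when the assets have comparable liquidity, and so is the spectral bound when $p\ge n$ (Theorem 3.3).

For example, suppose that a fixed number of Brownian motions drives $\Sigma$, with coefficients of Brownian regularity. Then the rate is $n^{-1/6}$ once $p\ge n^{1/3}$. If $\Sigma$ is a smooth function of a latent Itô process of fixed dimension and $p\ge n$, the rate approaches $n^{-1/4}$ as the smoothness increases. For bounded $p$, (1.2) is $n^{-1/8}$ whatever $\alpha$ is, so the gain comes from the dimension.

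The closest earlier ideas are as follows. Bibinger, Hautsch, Malec and Reiß (2014) show in fixed dimension that correlated assets lower the efficiency bound for integrated volatility. The same pooling of noise produces our term $(np)^{-1/8}$. Pelger and Xiong (2022) let loadings depend on an observed state, and Tao, Wang, Yao and Zou (2011) reduce the dimension of a series of daily volatility matrices.

Our construction combines pre-averaging (Jacod, Li, Mykland, Podolskij and Vetter, 2009), the range-finding step of the randomised singular value decomposition (Halko, Martinsson and Tropp, 2011), and singular value thresholding (Bunea, She and Wegkamp, 2011; Chatterjee, 2015). Self-normalised martingale bounds handle leverage effects. Our noise assumption is stronger than that of Li, Linton and Zhang (2024). Proposition 3.2 shows that some restriction on cross-sectional noise dependence is necessary.

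Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 concludes. Appendix A contains the main proofs and Appendix B the lemmas.

We write $\mathbb H$ for the symmetric $p\times p$ matrices, with inner product $\langle A,B\rangle=p^{-2}\operatorname{tr}(AB)$ and norm $\|A\|_{\rm av}=\|A\|_F/p\le\|A\|_{\max}$. Operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$, and $\|\cdot\|_\nu$ is the $L^\nu$ norm of a random variable. Put $L=\log(np)$. An event has *overwhelming probability* if, for each $A>0$, it fails with probability at most $(np)^{-A}$ for all large $n$, uniformly in $p\ge2$ and in the model. We write $U\prec V$ if $|U|\le L^cV$ with overwhelming probability for some constant $c$. Such bounds can be combined over polynomially many indices.

## 2 Model and methodology

### 2.1 Prices and observations

The efficient log-prices satisfy $dX_t=b_t\,dt+\sigma_t\,dW_t$ on a filtration $(\mathcal F_t)$, and $\Sigma(t)=\sigma_t\sigma_t^\top$. We observe
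$$Y_{i,j}=X_{i,t^i_j}+\varepsilon_{i,j},\qquad i=1,\dots,p,$$
at times that may differ across assets. The target is $\Sigma$ on $(0,1]$. To avoid a boundary convention, prices are observed on $[-1,1]$. Only a vanishing stretch before time zero is used.

Let $T$ be the largest power of two with $15T^2\le\min\{n,\sqrt{np}\}$. Bin $s$ is $((s-1)/T,s/T]$, and $\Sigma_s=\Sigma((s-1)/T)$. For $h\in\mathcal H=\{1,1/2,\dots,1/T\}$, let $\mathcal I_h$ be the partition of $(0,1]$ into windows $I=(t_I,t_I+h]$. Each window has $m=hT$ bins, and we write $s\in I$ for these. Put
$$v(h)=\frac1{h\sqrt n}+\frac1T,\qquad\lambda=m\,v(h)=\frac T{\sqrt n}+\frac mT.\tag{2.1}$$
We use three losses, in increasing order of strength:
$$\ell_1^2(\Delta)=\int_0^1\|\Delta(t)\|_{\rm av}^2dt,\qquad\ell_2^2(\Delta)=\int_0^1\|\Delta(t)\|_{\max}^2dt,\qquad\ell_3(\Delta)=\sup_{0<t\le1}\|\Delta(t)\|_{\max}.$$

### 2.2 Volatility paths of low local dimension

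Let $\mu_1(I)\ge\mu_2(I)\ge\cdots$ be the eigenvalues of the integral operator on $L^2(I)$ with kernel $\langle\Sigma(t),\Sigma(t')\rangle$. Write $\mu_l=\mu_l((0,1])$. These are functions of the realised path.

Fix $\alpha\in[1/2,\infty]$, an integer $d\ge0$ and constants $\kappa\ge1$, $c_1\ge0$, and set $h^\infty=0$. We consider paths such that, for each $h\in\mathcal H$ and $I\in\mathcal I_h$, there are a subspace $V_I\subset\mathbb H$ of dimension at most $d$ and matrices $A_I(t)\in V_I$ with
$$\sup_{t_I\le t\le t_I+h}\|\Sigma(t)-\Sigma(t_I)-A_I(t)\|\le L^{c_1}h^\alpha+\kappa(np)^{-1/8}.\tag{2.2}$$
This defines three nested classes.

- $\mathcal C_1$ requires (2.2) in the norm $\|\cdot\|_{\rm av}$.
- $\mathcal C_2$ requires (2.2) in the max norm, together with *pervasiveness*:
$$\|A\|_{\max}\le\kappa\|A\|_{\rm av}\quad\text{for all }A\in V_I.\tag{2.3}$$
- $\mathcal C_3$ further requires *even variation*: with $A_s=A_I((s-1)/T)$,
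$$\max_{s\in I}f(A_s)^2\le\frac{L^5}m\sum_{s\in I}f(A_s)^2\quad\text{for all affine }f:V_I\to\mathbb R.\tag{2.4}$$

The spaces $V_I$ are unknown and may depend on the whole path.

### 2.3 Estimation of the matrix path

**Step 1: slow and fast realised matrices.** Split each asset's ticks into subsamples $c=0,1,2$ according to their index modulo three. Cut a block of length $b$ into five equal consecutive parts. For a given subsample, let $\bar Y_{i,k}$ and $\bar t_{i,k}$ be the average price and average tick time of asset $i$ in part $k$. Define
$$\xi_i=\frac{\bar Y_{i,5}-\bar Y_{i,1}}{\sqrt b},\qquad\xi_i'=\sqrt b\;\frac{\bar Y_{i,4}-\bar Y_{i,2}}{\bar t_{i,4}-\bar t_{i,2}}.$$
Divide bin $s$ into $M_c$ equal blocks, where $M_0=\lceil\sqrt n/T\rceil$ and $M_1=M_2=T$. Let $R^c_s$ be the average of $(\xi\xi'^\top+\xi'\xi^\top)/2$ over these blocks, computed from subsample $c$. We call $R^0$ slow and $R^1,R^2$ fast.

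**Step 2: projection and thresholding.** Fix $I\in\mathcal I_h$. A bold letter denotes the operator $\mathbb R^m\to\mathbb H$ whose columns are the corresponding matrices for $s\in I$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{R^0_s:s\in I\}$. In the singular value decomposition of $P\mathbf R^1$, keep the terms whose squared singular value exceeds $L^{c_0}\lambda$. Call the result $\widehat{\boldsymbol\Sigma}$. Its columns, over all windows, define a path $\widehat\Sigma^h$ that is constant on each bin.

**Step 3: smoothing with an estimated kernel.** Let $\Pi$ be the orthogonal projection onto the range of $\widehat{\boldsymbol\Sigma}$. For $s,u\in I$, put
$$K_{su}=1+\langle\Pi R^2_{s-1},\Pi R^2_{u-1}\rangle,\qquad\check\Sigma^h_s=\sum_{u\in I}\big[K(K+\lambda I_m)^{-1}\big]_{su}R^0_u.\tag{2.5}$$

**Step 4: choice of window.** We use the rule of Lepski (1990). Given estimators $(S^h)$ and a loss $\ell$, select the largest $h\in\mathcal H$ such that
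$$\ell^2(S^h-S^{h'})\le L^{c_2}v(h')\quad\text{for all }h'\in\mathcal H\text{ with }h'\le h.$$
Applied to $(\widehat\Sigma^h)$ with $\ell_1$, this gives $\widehat\Sigma_{(1)}$. Applied to $(\check\Sigma^h)$ with $\ell_2$ and $\ell_3$, it gives $\widehat\Sigma_{(2)}$ and $\widehat\Sigma_{(3)}$.

The exponents $c_0$ and then $c_2$ are taken to be sufficiently large numerical constants. None of the estimators uses $\alpha$, $d$, $\kappa$ or $c_1$.

## 3 Main theoretical results

### 3.1 Regularity conditions

Fix a constant $C_0\ge4$.

**Assumption 1.** The coefficients are progressively measurable, $\Sigma$ is continuous, and $|b_{i,t}|\le C_0$ and $\Sigma_{ii}(t)\le C_0$. For all $i,j,t,t'$ and $\nu\ge2$,
$$\|\Sigma_{ij}(t)-\Sigma_{ij}(t')\|_\nu\le C_0\,\nu\,|t-t'|^{1/2}.\tag{3.1}$$

**Assumption 2.** (i) The tick times are non-random, and each interval $(t,t+1/n]\subset[-1,1]$ contains a tick of every asset. (ii) Conditionally on $\mathcal F_1$, the $\varepsilon_{i,j}$ are independent and centred, with $L^\nu$ norms at most $C_0\nu$ for all $\nu\ge2$.

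The last assumption is used only in Corollary 3.1.

**Assumption 3.** The decomposition (1.1) holds with a fixed number $k$ of factors. For all $t$, the eigenvalues of $\Lambda(t)^\top\Lambda(t)/p$ are at least $1/C_0$, those of $\Sigma_U(t)$ lie in $[1/C_0,C_0]$, and $\max_i\sum_j|\Sigma_{U,ij}(t)|^q\le\varpi$. Here $0\le q<1$, $0^0=0$, and $k,q,\varpi,C_0$ are known.

**Remark 3.1.** Condition (3.1) holds for continuous Itô semimartingales with bounded coefficients, and it allows arbitrary leverage. The noise may be heteroskedastic or shrinking, and its conditional law may depend on the prices. Noise with a fixed, known range of serial dependence reduces to Assumption 2 by thinning the ticks.

The following proposition gives examples of the three classes.

**Proposition 3.1.** *Under Assumption 1, the following hold with overwhelming probability, for suitable constants $d,\kappa,c_1$. All bounds in the hypotheses are uniform in $p$.*

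*(i) Without any further condition, $\Sigma\in\mathcal C_3$ with $\alpha=1/2$.*

*(ii) Suppose $d\Sigma(t)=\Gamma_0(t)dt+\sum_{l=1}^d\Gamma_l(t)dZ^l_t$, where $Z$ is a $d$-dimensional Brownian motion. Suppose the entries of all $\Gamma_l$ are bounded and those of $\Gamma_1,\dots,\Gamma_d$ satisfy (3.1). Then $\Sigma\in\mathcal C_1$ with $\alpha=1$. If the Gram matrix of $\Gamma_1(t),\dots,\Gamma_d(t)$ in $\mathbb H$ is uniformly positive definite, then $\Sigma\in\mathcal C_3$.*

*(iii) Suppose $\Sigma(t)=\Phi(Z_t)$, where $Z$ is a continuous Itô process of fixed dimension with bounded coefficients, and the entries of $\Phi$ have bounded derivatives up to order $j\ge2$. Then $\Sigma\in\mathcal C_1$ with $\alpha=j/2$. If the distinct partial derivatives of $\Phi$ of orders $1,\dots,j-1$ have a uniformly positive definite Gram matrix, then $\Sigma\in\mathcal C_2$.*

*(iv) Suppose $\Sigma(t)=\beta\Sigma_F(t)\beta^\top+\Sigma_U$, where $\beta$ and $\Sigma_U$ are constant, $\beta$ is $p\times k$ with bounded entries and $k$ fixed, and $\beta^\top\beta/p$ is uniformly positive definite. Then $\Sigma\in\mathcal C_2$ with $\alpha=\infty$.*

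**Remark 3.2.** In (1.1) we have $\|\Sigma_U\|_{\rm av}\le p^{-1/2}\|\Sigma_U\|_{\rm op}$. If $p\ge n^{1/3}$ and $\|\Sigma_U\|_{\rm op}\le\kappa/2$, the last term of (2.2) absorbs the idiosyncratic matrix. For membership of $\mathcal C_1$, it then suffices that the systematic part has few drivers.

### 3.2 Convergence rates

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold. For every $h\in\mathcal H$,*
$$\ell_1^2(\widehat\Sigma^h-\Sigma)\prec v(h)+\sum_{I\in\mathcal I_h}\sum_{l\ge1}\min\{\mu_l(I),\,hv(h)\}.\tag{3.2}$$
*In particular, if $p\ge n$, the choice $h=1$ gives*
$$\ell_1^2(\widehat\Sigma^1-\Sigma)\prec n^{-1/2}+\sum_{l\ge1}\min\{\mu_l,n^{-1/2}\}.\tag{3.3}$$

Thus, for $p\ge n$, each direction in which the matrix moves costs at most $n^{-1/2}$ in squared error. This is the cost of estimating one constant matrix. No eigenvalue gap is needed.

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold. For $j=1,2,3$,*
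$$\ell_j(\widehat\Sigma_{(j)}-\Sigma)\,\mathbf 1\{\Sigma\in\mathcal C_j\}\prec r_{n,p},$$
*where the first term of (1.2) is read as $n^{-1/4}$ when $\alpha=\infty$.*

To separate the two terms of (1.1), we apply a variant of POET to a symmetric estimate $S$ of $\Sigma(t)$. Let $S_C$ be the part of $S$ associated with its $k$ largest eigenvalues, with negative ones replaced by zero. Soft-threshold the entries of $S-S_C$ at the smallest level for which the sparsity bound of Assumption 3 holds. Then clip the eigenvalues to $[1/C_0,C_0]$ and call the result $S_U$. Put
$$\mathcal E(t)=\|S_U-\Sigma_U(t)\|_{\rm op}+\|(S_C+S_U)^{-1}-\Sigma(t)^{-1}\|_{\rm op}.$$

**Corollary 3.1.** *Suppose that Assumptions 1–3 hold. With $S=\widehat\Sigma_{(3)}(t)$,*
$$\sup_{0<t\le1}\mathcal E(t)\,\mathbf 1\{\Sigma\in\mathcal C_3\}\prec\varpi\,(r_{n,p}+\varpi/p)^{1-q}.$$
*With $S=\widehat\Sigma_{(2)}(t)$, the same bound holds for $(\int_0^1\mathcal E^2)^{1/2}$ on $\mathcal C_2$.*

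**Remark 3.3.** The loss $\ell_3$ is the uniform max-norm loss studied by Li, Linton and Zhang (2024). Under Assumptions 1 and 2, $\widehat\Sigma_{(3)}$ always attains $n^{-1/8}$ in this loss, up to logarithms. The same estimator attains $n^{-1/6}+(np)^{-1/8}$ in the pervasive case of Proposition 3.1(ii).

### 3.3 Lower bounds

For given tick times, let $\mathcal R(\mathcal C,\ell)=\inf_S\sup\mathsf E\,\ell^2(S-\Sigma)$. The supremum is over models that satisfy Assumptions 1 and 2 and whose path lies in $\mathcal C$ almost surely. Clipping the entries of our estimators to $[-C_0,C_0]$ turns Theorems 3.1 and 3.2 into upper bounds on this risk.

In this subsection we also assume that each interval of length $1/n$ contains at most $C_0$ ticks of each asset, that $d\ge2$ and $\kappa\ge9$, and that $n$ is large. The constant $c>0$ does not depend on $n$, $p$ or the tick times.

**Theorem 3.3.** *(i) For all $p\ge2$ and $j=1,2,3$, we have $\mathcal R(\mathcal C_j,\ell_j)\ge c\,r_{n,p}^2$.*

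*(ii) Let $p\ge n$, and let $(w_l)$ be non-increasing with $0\le w_l\le l^{-2}$. Let $\mathcal W$ be the class of paths with $\mu_{l+1}\le w_l$ for all $l\ge1$. Then*
$$\mathcal R(\mathcal W,\ell_1)\ge\frac c{\log n}\Big(n^{-1/2}+\sum_{l\ge1}\min\{w_l,n^{-1/2}\}\Big).$$

The proof uses only one-factor models with deterministic loadings, $\Sigma_U=I_p$ and Gaussian noise. It does not use the last term of (2.2).

Finally, none of pervasiveness, even variation and cross-sectional independence of the noise can simply be dropped.

**Proposition 3.2.** *Even for $\alpha=\infty$, each of the following risks is at least $cn^{-1/4}$: (i) $\mathcal R(\mathcal C_1,\ell_2)$; (ii) $\mathcal R(\mathcal C_2,\ell_3)$; (iii) $\mathcal R(\mathcal C_2,\ell_1)$, if the ticks are synchronous and Assumption 2 is relaxed to allow all assets to share one noise sequence.*

## 4 Conclusion

Under Assumptions 1 and 2, and with at least as many assets as ticks per asset, the spectrum of the matrix path determines how well it can be estimated. With few latent drivers, the whole path can be recovered almost as accurately as a constant matrix. We have not optimised the logarithmic factors or studied finite-sample tuning. Jumps, endogenous trading times and volatility rougher than Brownian motion are not covered.

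## Appendix A: Proofs of the main results

Fix a window $I$, with $m$ and $\lambda$ as in (2.1). For an operator $\mathbf A$ with singular values $\sigma_l$, define
$$\Psi(\mathbf A)=\sum_l\min(\sigma_l^2,\lambda)=\min_{\mathbf A'}\big\{\|\mathbf A-\mathbf A'\|_{\rm HS}^2+\lambda\operatorname{rank}\mathbf A'\big\}.$$
The second form gives
$$\Psi(\mathbf A+\mathbf A')\le2\Psi(\mathbf A)+2\|\mathbf A'\|_{\rm HS}^2.\tag{A.1}$$
We use the decomposition $R^c_s=\Sigma_s+B^c_s+E^c_s+N^c_s$ of Lemma B.1. For an entry $e=(i,j)$, let $\eta_e\in\mathbb R^m$ have coordinates $\eta_{s,e}=(E^0_s+N^0_s)_e$.

### A.1 Proof of Proposition 3.1

Part (i) follows from (B.2) with $V_I=\{0\}$. For (iv), take $V_I=\{\beta M\beta^\top:M=M^\top\}$ and note that $\|\beta M\beta^\top\|_{\max}\le C\|M\|_F\le C\|\beta M\beta^\top\|_{\rm av}$.

For (iii), expand $\Phi$ around $Z_{t_I}$ to order $j-1$ and use $\sup_{t\in I}\|Z_t-Z_{t_I}\|\prec h^{1/2}$. For (ii), take $A_I(t)=\sum_{l\ge1}\Gamma_l(t_I)(Z^l_t-Z^l_{t_I})$. By the Burkholder–Davis–Gundy inequality, the supremum of each entry of the remainder has $L^\nu$ norm at most $C\nu^{3/2}h$. In both cases, a spanning set with bounded entries and a uniformly positive definite Gram matrix gives (2.3).

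It remains to check (2.4) in (ii). Write $f_s=f(A_s)=a_0+a^\top Z_{(s-1)/T}$ and $J=\lceil L^2\rceil$. If $m\le4J$, (2.4) is trivial. Otherwise let $u=\lfloor m/(2J)\rfloor\ge m/(4J)$.

Starting from each of the first $u$ grid points, consider $J$ successive increments of $Z$ over $u$ bins. They are independent $N(0,(u/T)I_d)$ vectors. With overwhelming probability, their outer products sum to at least $Ju/(2T)\cdot I_d$ for every starting point. Hence
$$\frac1m\sum_sf_s^2\ge\frac1{4m}\sum_s(f_{s+u}-f_s)^2\ge\frac{Ju^2\|a\|^2}{8mT}\ge\frac{h\|a\|^2}{128J}.$$
The oscillation of $Z$ on $I$ is at most $L\sqrt h$ with overwhelming probability. Therefore
$$\max_sf_s^2\le\frac2m\sum_sf_s^2+2L^2h\|a\|^2\le\frac{L^5}m\sum_sf_s^2.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.1

*The slow matrices nearly span the path.* Let $Q=\boldsymbol\Sigma^*(\boldsymbol\Sigma\boldsymbol\Sigma^*+\lambda)^{-1}\boldsymbol\Sigma$, so that $0\preceq Q\preceq I_m$. Since $(\mathrm{Id}-P)\mathbf R^0=0$,
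$$(\mathrm{Id}-P)\boldsymbol\Sigma=(\mathrm{Id}-P)\big[\boldsymbol\Sigma(I_m-Q)-\mathbf B^0Q-(\mathbf E^0+\mathbf N^0)Q\big].$$
We bound the squared Hilbert–Schmidt norms of the three terms in brackets. The first is $\sum_l\sigma_l^2\lambda^2/(\sigma_l^2+\lambda)^2\le\Psi(\boldsymbol\Sigma)$. The second is $\prec m/T\le\lambda$. The third is
$$p^{-2}\sum_e\|Q\eta_e\|^2\le\max_e\eta_e^\top Q\eta_e=\max_e\sup_{x\ne0}\frac{(\sum_s\eta_{s,e}\langle x,\Sigma_s\rangle)^2}{\sum_s\langle x,\Sigma_s\rangle^2+\lambda\|x\|_{\rm av}^2}.$$
Lemma B.3 applies because $\Sigma_s$ is known at the start of bin $s$. Thus
$$\|(\mathrm{Id}-P)\boldsymbol\Sigma\|_{\rm HS}^2\prec\lambda+\Psi(\boldsymbol\Sigma).$$
Put $\mathbf S=P(\boldsymbol\Sigma+\mathbf B^1+\mathbf E^1)$. As $M_1=T$, Lemma B.1 gives $\|\mathbf B^1+\mathbf E^1\|_{\rm HS}^2\prec m/T$. Consequently
$$\|\mathbf S-\boldsymbol\Sigma\|_{\rm HS}^2\prec\lambda+\Psi(\boldsymbol\Sigma).\tag{A.2}$$

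*Thresholding removes the projected noise.* We have $P\mathbf R^1=\mathbf S+P\mathbf N^1$. Let $\lambda'=L^{c_0}\lambda$. For $c_0$ large, Lemma B.2 gives $\|P\mathbf N^1\|_{\rm op}^2\le\lambda'/8$ with overwhelming probability.

The estimator $\widehat{\boldsymbol\Sigma}$ minimises $\|P\mathbf R^1-\mathbf A\|_{\rm HS}^2+\lambda'\operatorname{rank}\mathbf A$. Let $\hat k$ be its rank. For any $\mathbf A$ of rank $k'$,
$$\|\widehat{\boldsymbol\Sigma}-\mathbf S\|_{\rm HS}^2+\lambda'\hat k\le\|\mathbf A-\mathbf S\|_{\rm HS}^2+\lambda'k'+2\|P\mathbf N^1\|_{\rm op}(\hat k+k')^{1/2}\|\widehat{\boldsymbol\Sigma}-\mathbf A\|_{\rm HS}.$$
The last term is at most $\frac12\lambda'(\hat k+k')+\frac12\|\widehat{\boldsymbol\Sigma}-\mathbf S\|_{\rm HS}^2+\frac12\|\mathbf A-\mathbf S\|_{\rm HS}^2$. Rearranging and minimising over $\mathbf A$ bounds the left side by $3L^{c_0}\Psi(\mathbf S)$. With (A.1) and (A.2), this gives
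$$\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\rm HS}^2+\lambda\hat k\prec\lambda+\Psi(\boldsymbol\Sigma).\tag{A.3}$$

*Passage to continuous time.* By (B.2), the step path $(\Sigma_s)$ is within $\prec T^{-1/2}$ of $\Sigma$. Since $\lambda/T=hv(h)\ge h/T$, the version of (A.1) for operators on $L^2(I)$ yields
$$\Psi(\boldsymbol\Sigma)/T\prec hv(h)+\sum_l\min\{\mu_l(I),hv(h)\}.$$
Divide (A.3) by $T$ and sum over the $1/h$ windows to obtain (3.2). If $p\ge n$, then $T\asymp\sqrt n$, and (3.3) follows. $\blacksquare$

### A.3 Proof of Theorem 3.2

Let $h_*$ be the largest $h\in\mathcal H$ with $L^{2c_1}h^{2\alpha}\le v(h)$, or $1/T$ if there is none. If $h_*<1$, the inequality fails at $2h_*$, so $h_*\ge c(L^{2c_1}\sqrt n)^{-1/(2\alpha+1)}$. Since $1/T\asymp n^{-1/2}+(np)^{-1/4}$, in all cases
$$v(h_*)\prec r_{n,p}^2.\tag{A.4}$$

Fix $h\le h_*$, write $v=v(h)$, and suppose that the path lies in the relevant class. On each window,
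$$\Sigma_s=\Sigma(t_I)+A_s+\Delta_s,\qquad\|\Delta_s\|\le C\sqrt v,\tag{A.5}$$
in the norm of that class. For $h=1/T$ this holds with $A_s=\Delta_s=0$. Hence $\Psi(\boldsymbol\Sigma)\le C\lambda$, and (A.3) gives
$$\|(\mathrm{Id}-\Pi)\boldsymbol\Sigma\|_{\rm HS}^2\le\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\rm HS}^2\prec\lambda,\qquad\hat k\prec1.\tag{A.6}$$
We show that each squared loss at window length $h$ is $\prec v$. By (B.2), it suffices to compare the estimators with the $\Sigma_s$. For $\ell_1$, the claim follows from (A.6).

*The loss $\ell_2$.* Put $\phi_s=(1,\Pi R^2_{s-1})\in\mathbb R\oplus\operatorname{range}\Pi$. On this space let $\mathcal G=\sum_s\phi_s\otimes\phi_s+\lambda\,\mathrm{Id}$ and $\|\theta\|_{\mathcal G}^2=\langle\theta,\mathcal G\theta\rangle$. Formula (2.5) is a ridge regression:
$$\check\Sigma^h_{s,e}=\langle\hat\theta_e,\phi_s\rangle,\qquad\hat\theta_e=\mathcal G^{-1}\sum_s\phi_sR^0_{s,e}.$$
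The projection $\Pi$ is determined by subsamples 0 and 1. Condition on these and on $\mathcal F_1$, and apply Lemma B.1(iii) and (B.1) to an orthonormal basis of its range. As $\hat k\prec1$ and $\|\eta_e\|^2\prec m/M_0\le m\lambda$, we obtain
$$\max_s\|\Pi(R^2_{s-1}-\Sigma_s)\|_{\rm av}^2\prec\frac1T,\qquad\max_e\Big\|\sum_s\eta_{s,e}\Pi N^2_{s-1}\Big\|_{\rm av}^2\prec\frac{m\lambda}T\le\lambda^2.\tag{A.7}$$
The first bound also uses (B.2) and Lemma B.1(i) and (ii).

By (2.3), there is $D_e\in V_I$ with $\|D_e\|_{\rm av}\le\kappa$ and $A_e=\langle D_e,A\rangle$ for all $A\in V_I$. Set
$$\theta_e=\big(\Sigma_e(t_I)-\langle D_e,\Sigma(t_I)\rangle,\ \Pi D_e\big),$$
which has bounded norm. By (A.5), the residual $\varrho_{s,e}=\Sigma_{s,e}-\langle\theta_e,\phi_s\rangle$ equals
$$\Delta_{s,e}-\langle D_e,\Delta_s\rangle+\langle D_e,(\mathrm{Id}-\Pi)\Sigma_s\rangle+\langle D_e,\Pi(\Sigma_s-R^2_{s-1})\rangle.$$
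Thus (A.5)–(A.7) imply
$$\sum_s\max_e\varrho_{s,e}^2\prec\lambda.\tag{A.8}$$

The regressors $\phi_s$ depend on the future through $\Pi$. To deal with this, introduce $\phi^\circ_s=(1,R^2_{s-1}-N^2_{s-1})\in\mathbb R\oplus\mathbb H$. This vector is $\mathcal F_{(s-1)/T}$-measurable and lies within $\prec T^{-1/2}$ of $(1,\Sigma_s)$. Hence $\Psi(\boldsymbol\phi^\circ)\prec\lambda$. For $\theta=(\theta_0,\theta_1)\in\mathbb R\oplus\operatorname{range}\Pi$,
$$\langle\theta,\phi_s\rangle=\langle\theta,\phi_s^\circ\rangle+\langle\theta_1,\Pi N^2_{s-1}\rangle.$$
Since $\operatorname{range}\Pi\subset\operatorname{range}P$, Lemma B.2 gives $\sum_s\langle\theta,\phi^\circ_s\rangle^2+\lambda\|\theta\|^2\prec\|\theta\|_{\mathcal G}^2$ for all such $\theta$ at once. Lemma B.3 is uniform over $\mathbb R\oplus\mathbb H$, so it covers this random subspace. Combining it with (A.7) yields
$$\max_e\sup_{\theta\ne0}\frac{(\sum_s\eta_{s,e}\langle\theta,\phi_s\rangle)^2}{\|\theta\|_{\mathcal G}^2}\prec\lambda.\tag{A.9}$$

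Now
$$\mathcal G(\hat\theta_e-\theta_e)=\sum_s\phi_s(\varrho_{s,e}+B^0_{s,e}+\eta_{s,e})-\lambda\theta_e.$$
For every $y\in\mathbb R^m$ we have $\|\mathcal G^{-1/2}\sum_s\phi_sy_s\|\le\|y\|$. Hence (A.8), (A.9) and Lemma B.1(i) give
$$\max_e\|\hat\theta_e-\theta_e\|_{\mathcal G}^2\prec\lambda.\tag{A.10}$$
Also $\sum_s\langle\phi_s,\mathcal G^{-1}\phi_s\rangle\le1+\hat k$. The Cauchy–Schwarz inequality and (A.8) therefore give
$$\sum_{s\in I}\|\check\Sigma^h_s-\Sigma_s\|_{\max}^2\prec\lambda=mv.\tag{A.11}$$
This proves the claim for $\ell_2$.

*The loss $\ell_3$.* By (A.10), $\max_e\|\hat\theta_e\|\prec1$. By (A.5) and (A.7), $\phi_s$ lies within $\prec\sqrt v$ of $(1,\Pi\Sigma(t_I)+\Pi A_s)$. So there are affine functions $f_e$ with
$$\max_{s,e}|\check\Sigma^h_{s,e}-\Sigma_{s,e}-f_e(A_s)|\prec\sqrt v.$$
By (A.11), $\max_em^{-1}\sum_sf_e(A_s)^2\prec v$. Condition (2.4) then gives $\max_{s,e}f_e(A_s)^2\prec v$, which proves the claim for $\ell_3$.

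*The selected window.* We have shown that the squared loss is at most $L^cv(h)$ for all $h\le h_*$. The exponent $c$ depends only on $c_0$, because fixed constants are absorbed by one extra power of $L$. Take $c_2\ge c+1$. As $v$ is decreasing, $h_*$ satisfies the inequalities in Step 4, so the selected window is at least $h_*$. Comparison with the estimator at $h_*$ bounds the squared loss by $4L^{c_2}v(h_*)$. Now apply (A.4). $\blacksquare$

Corollary 3.1 follows from Theorem 3.2 and Lemma B.5, with Jensen's inequality for the integrated version.

### A.4 Proof of Theorem 3.3

Take $dX_t=\Lambda(t)dF_t+dU_t$ with $X_{-1}=0$, where $F$ and $U$ are independent standard Brownian motions of dimensions $1$ and $p$. The noise is independent $N(0,1)$. Thus $\Sigma=\Lambda\Lambda^\top+I_p$.

For a power of two $G\le\sqrt n$, let $\varphi_g$ be the tent function of height $1/2$ on $I_g=[(g-1)/G,g/G]$. We use Assouad's lemma (Tsybakov, 2009, Section 2.7) in the following form. Suppose the loss dominates a sum of terms, one for each coordinate of a hypercube. Suppose that for neighbouring vertices the relevant terms add up to at least $\delta$, and the Kullback–Leibler divergence is at most $1/2$. Then the average risk is at least $\delta/4$ times the number of coordinates.

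*Family A: moving loadings.* Let $\omega_g\in\mathbb R^p$ have entries $\pm1$ for $i\le p'=\lfloor p/2\rfloor$ and zero otherwise. Put
$$\Lambda(t)=\mathbf 1+\rho\sum_g\varphi_g(t)\omega_g,\qquad\rho^2\le c\min\{1/G,\ G/\sqrt n\}.$$
Assumption 1 holds for small $c$.

Reveal $F$ to the statistician. Changing the sign of $\omega_{g,i}$ then changes only the conditional mean of the Gaussian observations of asset $i$. With $\mathcal T$ as in Lemma B.4 for that asset's ticks, the divergence is
$$2\rho^2\operatorname{tr}(\varphi_g\mathcal T\varphi_g)\le C\rho^2\sqrt n/G\le1/2.$$
For $i\le p'<j$ we have $\Sigma_{ij}=\Lambda_i$. Each of the $p'G$ coordinates therefore has $\delta\ge c\rho^2/(pG)$, and the average of $\mathsf E\ell_1^2$ is at least $c\rho^2$.

For $\alpha<\infty$, choose $G\asymp n^{1/(4\alpha+2)}$ and $\rho=cG^{-\alpha}$. For $\alpha=\infty$, choose $G=1$ and $\rho=cn^{-1/4}$. We check that these paths lie in $\mathcal C_3$.

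On windows longer than $1/G$, take $V_I=\{0\}$. The error in (2.2) is then at most $C\rho\le h^\alpha$. On windows inside $I_g$, the approximation is exact with
$$V_I=\{a(\omega_g\mathbf 1^\top+\mathbf 1\omega_g^\top)+a'\omega_g\omega_g^\top:a,a'\in\mathbb R\}.$$
For such a matrix $A$, the off-diagonal blocks give $\|A\|_{\rm av}\ge2|a|/3$, and the first diagonal block gives $\|A\|_{\rm av}\ge(|a'|-2|a|)/3$. Hence $\|A\|_{\max}\le2|a|+|a'|\le9\|A\|_{\rm av}$. Finally, $f(A_s)$ is a quadratic polynomial evaluated at equally spaced points, each used at most twice. So (2.4) holds with a constant in place of $L^5$. This gives the first term of $r_{n,p}^2$.

*Family B: moving factor variance.* The second term matters only when $p\le n$. Take $G=T/2\asymp(np)^{1/4}$, $\rho^2=c/G$ and
$$\Lambda(t)=\sqrt{z(t)}\,\mathbf 1,\qquad z=1+\rho\sum_g\omega_g\varphi_g,\qquad\omega_g\in\{1,2\}.$$
These paths satisfy Assumption 1, and (2.2) holds exactly with $V_I=\operatorname{span}\{\mathbf 1\mathbf 1^\top\}$, for which (2.3) is clear. Each tent contains two grid points, where $z-1$ equals $0$ and $\rho\omega_g/2$. This gives (2.4) with a constant.

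Reveal $U$, and let $\mathcal A$ and $\mathcal T$ be the operators of Lemma B.4 for the pooled ticks. The data have covariance $\Xi=\mathcal Az\mathcal A^*+I\succeq\mathcal A\mathcal A^*+I$. Raising $\omega_g$ from 1 to 2 adds $\rho\mathcal A\varphi_g\mathcal A^*\succeq0$. Use $x-\log(1+x)\le x^2/2$ for $x\ge0$, together with $\mathcal A^*\Xi^{-1}\mathcal A\preceq\mathcal T\preceq\mathrm{Id}$. The divergence is then at most
$$\frac{\rho^2}4\operatorname{tr}\big[(\varphi_g^{1/2}\mathcal A^*\Xi^{-1}\mathcal A\varphi_g^{1/2})^2\big]\le\frac{\rho^2}4\operatorname{tr}(1_{I_g}\mathcal T1_{I_g})\le\frac{C\rho^2\sqrt{np}}G\le\frac12.$$
Assouad's lemma gives a risk of at least $c\rho^2\asymp(np)^{-1/4}$.

Both families lie in the smallest class $\mathcal C_3$, and both bounds concern the weakest loss $\ell_1$. This proves (i).

*Proof of (ii).* Use Family A with $\rho^2=cG\min(w_{2G},n^{-1/2})$, which is admissible because $w_{2G}\le(2G)^{-2}$. Draw the signs uniformly. As $G\le p$, the matrix $(\omega_1,\dots,\omega_G)$ has operator norm at most $C\sqrt p$ with probability at least $1-2e^{-p}$ (Vershynin, 2018, Theorem 4.4.5). On this event, for all $x\in\mathbb R^G$,
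$$\Big\|\sum_gx_g(\omega_g\mathbf 1^\top+\mathbf 1\omega_g^\top)\Big\|_{\rm av}+\Big\|\sum_gx_g\omega_g\omega_g^\top\Big\|_{\rm av}\le C\|x\|.$$
So $\Sigma-\mathbf 1\mathbf 1^\top-I_p$, viewed as an operator $L^2(0,1)\to\mathbb H$, has rank at most $2G$ and squared norm at most $C\rho^2/G\le w_{2G}$. A constant path has rank one, and hence $\Sigma\in\mathcal W$.

Any estimator may be clipped so that $\ell_1^2\le C\rho^2$ on this family. The exceptional signs therefore contribute a negligible part of the average risk, and
$$\mathcal R(\mathcal W,\ell_1)\ge cG\min(w_{2G},n^{-1/2}).$$
Averaging over the powers of two $G\le\sqrt n$ gives the lower bound $c(\log n)^{-1}\sum_{2\le l\le\sqrt n}\min(w_l,n^{-1/2})$.

The remaining terms in (ii) total at most $Cn^{-1/2}$. A lower bound of this order follows from the argument for Family A, applied on $[-1,1]$ to the constant loadings $\mathbf 1+cn^{-1/4}\omega_1$. $\blacksquare$

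### A.5 Proof of Proposition 3.2

Take $G\asymp n^{1/4}$ and $\rho^2=c/G$.

For (i), let the assets be independent, with variance $z(t)$ for the first and variance one for the others. For (iii), use Family B with a common noise sequence and reveal $U$. In each case the path lies on a line, and the informative data are the noisy prices of a single asset. The calculation for Family B applies with $p$ replaced by one.

For (ii), use Family A with only the first tent present. The same two-dimensional space then serves for all windows, so the path lies in $\mathcal C_2$ with $\alpha=\infty$. Assouad's lemma, applied to the loss at the centre of the tent, gives the bound $c\rho^2$. $\blacksquare$

## Appendix B: Technical lemmas

Martingale differences satisfy
$$\Big\|\sum_k\zeta_k\Big\|_\nu^2\le\nu\sum_k\|\zeta_k\|_\nu^2,\qquad\nu\ge2\tag{B.1}$$
(Rio, 2009). If $\|U\|_\nu\le C(\nu L)^ca$ for all $\nu\ge2$, then $U\prec a$, by Markov's inequality with $\nu=L^2$. In particular, dyadic chaining in (3.1) gives, for each interval $[t,t+h]$,
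$$\sup_{0\le u\le h}\|\Sigma(t+u)-\Sigma(t)\|_{\max}\prec h^{1/2}.\tag{B.2}$$
Assumptions 1 and 2 are in force in Lemmas B.1–B.3.

**Lemma B.1.** *We have $R^c_s=\Sigma_s+B^c_s+E^c_s+N^c_s$, where $B^c_s$ and $E^c_s$ are $\mathcal F_{s/T}$-measurable and the following hold.*

*(i) $\|B^c_s\|_{\max}\prec T^{-1/2}$.*

*(ii) Given $\mathcal F_{(s-1)/T}$, each entry of $E^c_s$ is centred, with $L^\nu$ norm at most $C\nu^{3/2}M_c^{-1/2}$.*

*(iii) Given $\mathcal F_1$, the $N^c_s$ are centred and independent, and $N^c_s$ involves only the noise of subsample $c$ in bin $s$. On an event $\Omega_0\in\mathcal F_1$ of overwhelming probability, their conditional norms satisfy*
$$\|N^0_{s,e}\|_\nu\le CL\nu^5M_0^{-1/2},\qquad\|\langle A,N^c_s\rangle\|_\nu\le CL\nu^5T^{-1/2}\|A\|_{\rm av}\quad(c=1,2,\ A\in\mathbb H).$$

*Proof.* For large $n$, all block lengths satisfy $b\ge15/n$. Each fifth of a block then contains at least $nb/30$ ticks of each asset in each subsample.

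Write $\xi=x+\zeta$ and $\xi'=x'+\zeta'$, separating prices from noise. Then $x_i=\int g_i\,dX_i$ and $x'_i=\int g'_i\,dX_i$, with non-random weights in $[0,5b^{-1/2}]$ supported in the block. On the middle three fifths, $g_i=b^{-1/2}$. The weight $g'_j$ is supported there and has integral $b^{1/2}$. Hence
$$\int g_ig'_j\,dt=1\quad\text{for all }i,j,$$
whatever the tick times are.

Let $E^c_s$ be the symmetrised block average of the products of the martingale parts of $x_i$ and $x'_j$, minus $\int g_ig'_j\Sigma_{ij}\,dt$. These martingales have bounded quadratic variation, so (B.1) gives (ii). Let $B^c_s$ collect the terms $\int g_ig'_j(\Sigma_{ij}-\Sigma_{s,ij})\,dt$ and the drift terms. The latter are $\prec\sqrt b\le T^{-1/2}$, so (B.2) gives (i).

The remainder $N^c_s$ is the symmetrised block average of $x\zeta'^\top+\zeta x'^\top+\zeta\zeta'^\top$. All coordinates of $\zeta$ and $\zeta'$ use disjoint sets of ticks, so they are conditionally independent and centred. Their $L^\nu$ norms are at most $C\nu^{3/2}\gamma$, where $\gamma^2=1/(nb^2)$. Let $\Omega_0$ be the event that all $|x_i|$ and $|x'_i|$ are at most $L$.

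For slow blocks, $\gamma\le2$, and (B.1) gives the first bound in (iii). For fast blocks, $\gamma^2=T^4/n\le p$. On $\Omega_0$ we have $\|Ax\|\le Lp^{3/2}\|A\|_{\rm av}$. One and two applications of (B.1), respectively, give
$$\|p^{-2}x^\top A\zeta'\|_\nu\le CL\nu^2\frac\gamma{\sqrt p}\|A\|_{\rm av},\qquad\|p^{-2}\zeta^\top A\zeta'\|_\nu\le C\nu^4\frac{\gamma^2}p\|A\|_{\rm av}.$$
The term $\zeta x'^\top$ is treated like the first. Averaging over the $T$ blocks of the bin gives the second bound. $\blacksquare$

**Lemma B.2.** *For $c=1,2$, we have $\|P\mathbf N^c\|_{\rm op}^2\prec m/T$. The same holds with the columns $N^c_{s-1}$ in place of $N^c_s$.*

*Proof.* Condition on $\mathcal F_1$ and subsample 0, and work on $\Omega_0$. The vectors $y_s=PN^c_s$ are independent and lie in a fixed space of dimension at most $m$. By Lemma B.1(iii), there is a numerical exponent $c'$ such that, with $a=L^{c'}m/T$, we have $\|\sum_s\mathsf E\,y_s\otimes y_s\|_{\rm op}\le a$, and $\max_s\|y_s\|_{\rm av}^2\le a$ with overwhelming probability.

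The matrix Chernoff bound (Tropp, 2012) states the following. If independent positive semidefinite $m\times m$ matrices and the sum of their means all have norm at most $a$, their sum has norm above $xa$ with probability at most $m(e/x)^x$, for $x\ge e$. Apply it to $(y_s\otimes y_s)\mathbf 1\{\|y_s\|_{\rm av}^2\le a\}$ with $x=L^2$. $\blacksquare$

**Lemma B.3.** *Let $\phi_s$, $s\in I$, be $\mathcal F_{(s-1)/T}$-measurable vectors in a non-random Euclidean space, with $\max_s\|\phi_s\|\prec1$. Then*
$$\max_e\sup_{x\ne0}\frac{(\sum_s\eta_{s,e}\langle x,\phi_s\rangle)^2}{\sum_s\langle x,\phi_s\rangle^2+\lambda\|x\|^2}\prec\lambda+\Psi(\boldsymbol\phi).$$

*Proof.* Treat $E^0_{s,e}$ and $N^0_{s,e}\mathbf 1_{\Omega_0}$ separately. The first is a martingale difference sequence for $(\mathcal F_{s/T})$. The second is one for the filtration that starts from $\mathcal F_1$ and adds the noise bin by bin. In both cases $\phi_s$ is predictable.

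Since $M_0^{-1}\le\lambda$, Lemma B.1 allows us to truncate either sequence at $a=L^c\sqrt\lambda$ and recentre it. With overwhelming probability this changes it by at most $\sqrt\lambda$ in Euclidean norm. The square root of the ratio then changes by at most $\sqrt\lambda$.

The new differences are conditionally $a$-sub-Gaussian. For such differences, Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011) bounds the supremum, with probability at least $1-\delta$, by
$$a^2\big[\log\det(\mathrm{Id}+\boldsymbol\phi\boldsymbol\phi^*/\lambda)+2\log(1/\delta)\big].$$
Take $\delta=e^{-L^2}$. With overwhelming probability, the eigenvalues of $\boldsymbol\phi\boldsymbol\phi^*/\lambda$ are at most $(np)^4$. In that range $\log(1+y)\le CL\min(y,1)$, so the log-determinant is at most $CL\Psi(\boldsymbol\phi)/\lambda$. A union bound over $e$ completes the proof. $\blacksquare$

**Lemma B.4.** *For times $(t_l)$ in $[-1,1]$, possibly repeated, define $(\mathcal Af)_l=\int_{-1}^{t_l}f$ on $L^2(-1,1)$, and let $\mathcal T=\mathcal A^*(\mathcal A\mathcal A^*+I)^{-1}\mathcal A$. If an interval $J$ of length $h$ contains $n_J$ of the times, then*
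$$\operatorname{tr}(1_J\mathcal T1_J)\le1+C\sqrt{n_Jh}.$$

*Proof.* We have $\mathcal T\preceq\mathrm{Id}$ and $\mathcal T\preceq\mathcal A^*\mathcal A$. Let $(e_j)_{j\ge0}$ be the cosine basis of $L^2(J)$. For $j\ge1$, the primitive of $e_j$ vanishes outside $J$ and is bounded by $\sqrt{2h}/(\pi j)$. The trace is therefore at most $1+\sum_{j\ge1}\min\{1,n_Jh/j^2\}$. $\blacksquare$

The last lemma is an entrywise perturbation bound of the type developed by Fan, Wang and Zhong (2018).

**Lemma B.5.** *Under Assumptions 1 and 3, $\mathcal E(t)\le C\varpi x^{1-q}$, where $x=\|S-\Sigma(t)\|_{\max}+\varpi/p$.*

*Proof.* Since $\mathcal E\le C$ and $\varpi\ge1/C_0$, we may assume that $x$ is small. The matrix $\Delta=S-\Lambda\Lambda^\top$ has absolute row sums at most $Cpx$.

Let $O$ contain the $k$ leading eigenvectors of $S$, and let $D$ be the diagonal matrix of their eigenvalues. These are at least $cp$ by Weyl's inequality. The identity
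$$OD=\Lambda(\Lambda^\top O)+\Delta O\tag{B.3}$$
gives $\|O\|_{\max}\le Cp^{-1/2}+Cx\|O\|_{\max}$. Hence $\|O\|_{\max}\le Cp^{-1/2}$, and $P_1=OO^\top$ has entries at most $C/p$.

Next, $(\Lambda^\top O)^\top(\Lambda^\top O)=D-O^\top\Delta O\succeq cpI_k$. Multiplying (B.3) by $I_p-P_1$ therefore yields $\|(I_p-P_1)\Lambda\|_{\max}\le Cx$. It follows that
$$H:=S_C-\Lambda\Lambda^\top=\Delta P_1-\Lambda\Lambda^\top(I_p-P_1)$$
has entries at most $Cx$. Thus $y=\|S-S_C-\Sigma_U\|_{\max}\le Cx$.

Soft-thresholding at level $y$ produces entries no larger in modulus than those of $\Sigma_U$. The selected level is therefore at most $y$, and the entrywise error is at most $2y$. Both matrices satisfy the sparsity bound, so their difference has absolute row sums at most $2\varpi(2y)^{1-q}$. Clipping the eigenvalues at most doubles the error in operator norm.

For the inverse, put $\widetilde\Sigma=S_C+S_U$, so that
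$$\Sigma^{-1}-\widetilde\Sigma^{-1}=\widetilde\Sigma^{-1}(H+S_U-\Sigma_U)\Sigma^{-1}.$$
Both inverses have norm at most $C_0$. Let $P_2$ project onto the columns of $\Lambda$. Then $H=P_1H+(I_p-P_1)HP_2$. Since $\widetilde\Sigma^{-1}S_C=I_p-\widetilde\Sigma^{-1}S_U$ is bounded, $\|\widetilde\Sigma^{-1}P_1\|_{\rm op}\le C/p$. Likewise $\|P_2\Sigma^{-1}\|_{\rm op}\le C/p$. As $\|H\|_{\rm op}\le Cpx$, the contribution of $H$ is at most $Cx$. $\blacksquare$
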